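# Denoising by Incompressibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rissanen proposed to define noise as the part of the data that cannot be compressed. We prove that for white normal noise this definition forces nearly optimal recovery of the signal. Let the signal be any point of $[-n,n]^n$, and let the unknown noise level $\sigma$ lie in $[1/n,n]$. Estimate the signal by Kolmogorov's minimal sufficient statistic, the simplest vector whose two-part code length is within $\Delta$ of the minimum, where $C\ln n\le\Delta=o(\sqrt n)$.

With probability tending to one, its squared error is at most twice that of the best program of length $\Delta$, plus $o(n\sigma^2)$, provided that this program removes at least half of the noise energy. The program may be chosen with knowledge of the signal. For $\Delta=\lceil\ln^2n\rceil$ and most noise levels, the bound holds with factor $2+o(1)$ and additive term $O(\sigma^2\ln^4n)$. Neither the factor two nor the order $\sqrt n$ can be improved.

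The statistic is not computable, but the underlying theorem applies to any estimate whose residual passes an explicit test and has essentially at least the energy of the noise. When the residual variance is also consistent for $\sigma^2$, averaging over perturbed copies of the data removes the factor two.

keywords: minimum description length, Kolmogorov sufficient statistics, individual sequences, unknown variance, oracle inequality

## 1 Introduction

To denoise a data vector $y\in\mathbb R^n$ is to write it as a signal estimate $c$ plus a residual $y-c$. In the statistical formulation, as in Donoho and Johnstone [3], one assumes

$$y=x+\sigma z,\qquad z\sim N(0,I), \tag{1}$$

and judges $c$ by its distance from $x$. Rissanen [10] objected to the role this gives to an unobservable signal and its noise variance. He asked instead for a residual that is incompressible, carried this out for linear regression, and pointed to Kolmogorov's sufficient statistic [4] as the ideal form of the decomposition. This leaves a basic question. If the data do contain a signal, does removing the incompressible part recover it?

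Denoising by lossy compression goes back to Natarajan [6]. The closest earlier result is Donoho's [2]. For known $\sigma$ and stationary ergodic signals satisfying regularity conditions, he showed that the simplest vector within distance $\sigma\sqrt n$ of $y$ behaves like a posterior sample and has twice the Bayes risk. Weissman and Ordentlich [14] and Song, Özgür and Weissman [12] developed this for good source codes, again with stationary sources and a known channel.

For individual data, Vereshchagin and Vitányi [13] proved that optimal two-part descriptions leave a nearly typical residual, and de Rooij and Vitányi [1] denoised with approximate minimal sufficient statistics in experiments. These works do not compare the error with that of other denoisers. Such comparisons for individual signals are available for a known channel, against sliding-window rules in [11] and against two arbitrary rules on the binary symmetric channel in [9].

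We answer the question for individual signals and unknown variance. Measure errors by

$$\ell(g)=\frac{\|g-x\|^2}{\|y-x\|^2},$$

and let $\rho$ be the least error attained on the given data by any program of length $O(\Delta)$. Within the ranges stated in the abstract, and with probability tending to one, the minimal sufficient statistic has error at most $\Psi(\rho+o(1))$, where

$$\Psi(r)=\max\Big\{2r,\ \frac r{1-r}\Big\}\quad(0\le r<1),\qquad \Psi(r)=\infty\quad(r\ge1).$$

Its residual variance lies essentially between $\sigma^2$ and $\sigma^2/(1-\rho)$. Both branches of $\Psi$ are attained. For every stationary ergodic signal of finite variance we find the exact limits of the error and of the residual variance.

If $x$ were random and the residual were exactly $N(0,\sigma^2I)$ and independent of $c$, deconvolution would show that $c$ is a posterior sample. This argument is unavailable here. Incompressibility allows likelihood ratios as large as $e^\Delta$, deconvolution is unstable, and an individual signal has no posterior. We compare instead the estimates made along a path of increasingly noisy data. Incompressibility determines their inner products, and the nonnegativity of one squared norm then bounds the number of places on the path where the estimate can be poor.

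Two ingredients are borrowed. The splitting of a normal observation into independent parts by added noise is used in [7] and [8], and a small random perturbation is used in [9] to handle irregular denoisers. The marking argument in Lemma 3 is from [13].

The noise is white and normal throughout. We make no claim that the wavelet threshold of [10] leaves a residual that passes our test.

## 2 Estimates with an Incompressible Residual

Code lengths are in nats, $n$ is sufficiently large, and $C$ denotes absolute constants. The noise level in (1) lies in $[1/n,n]$. We write $\phi_v$ for the density of $N(0,vI)$ and $P_v$ for the law $N(x,vI)$. For $c\ne y$ put

$$\tau(y,c)=\frac{\|y-c\|^2}{n},\qquad s(y,c)=\frac{c-y}{\tau(y,c)},$$

so that $\langle s(y,c),c-y\rangle=n$. Three further quantities depend on $x$:

$$\kappa=\frac{\tau(y,c)}{\tau(y,x)},\qquad p=y+\frac{c-y}{\kappa},\qquad \beta=\frac{\langle p-x,y-x\rangle}{\|y-x\|^2}.$$

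Thus $\kappa$ is the ratio of residual energy to noise energy, and $p$ is the inverse of $c$ in the sphere with center $y$ through $x$. Expanding the squares gives

$$\ell(c)=\kappa\,\ell(p)=1+\kappa(2\beta-1). \tag{2}$$

Fix $D$ with $\ln n\le D\le n/100$. A *list* is a family of at most $e^D$ Borel maps $\mathbb R^n\to\mathbb R^n$, and $\mathcal D(y)$ is the set of their values at $y$. It contains both the estimate under study and its competitors. No smoothness is assumed. The oracle error is

$$\rho=\min\{\ell(g):g\in\mathcal D(y)\cup\{y\}\}.$$

### 2.1 A Test for the Residual

Let $\lambda=20\sqrt D$ and $\mathcal T=\{kn^{-3}:1\le k\le n^5\}$. Given $y$, $c$ and $t\in\mathcal T$ with $t<\tau(y,c)$, draw $w\sim N(0,I)$ and put $y'=y+\sqrt t\,w$. An *alarm* occurs if

$$|\langle w+\sqrt t\,s(y,c),u\rangle|>\lambda\|u\| \tag{3}$$

for some $g\in\mathcal D(y')$ and some $u\in\{g-c,\ g-y'\}$.

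We say that $c$ is *rejected* at $y$ if for some such $t$ the probability of an alarm exceeds $n^{-3}$. Otherwise it is *accepted*. Let $\mathcal R(c)$ be the set of $y$ at which $c$ is rejected. The test uses neither $x$ nor $\sigma$.

**Lemma 1** *For every $c\in\mathbb R^n$ and $v>0$, $\ \int_{\mathcal R(c)}\phi_v(y-c)\,dy\le e^{-3D}$.*

Proof: Let $y\sim N(c,vI)$ and write $\tau=\tau(y,c)$. We use the bound $P(|\chi_n^2/n-1|>a)\le2e^{-na^2/8}$ for $0<a\le1$. It shows that $|\tau/v-1|\le\lambda/(2\sqrt n)\le1$ except with probability $2e^{-\lambda^2/32}$. In that case every $t<\tau$ satisfies $t<2v$ and

$$\sqrt t\,\Big\|s(y,c)-\frac{c-y}v\Big\|=\sqrt{\frac{nt}\tau}\,\Big|1-\frac\tau v\Big|\le\frac\lambda2 .$$

An alarm then implies $|\langle\xi,u\rangle|>\lambda\|u\|/2$, where $\xi=w+\sqrt t\,(c-y)/v$.

The normal vector $\xi$ is uncorrelated with $y'$ and hence independent of it. Its covariance is $(1+t/v)I\preceq3I$. There are at most $2e^D$ directions $u$, all determined by $y'$, so the last event has probability at most $4e^{D-\lambda^2/24}$. Markov's inequality and a union over $t$ bound the probability of rejection by

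$$2e^{-\lambda^2/32}+4n^8e^{D-\lambda^2/24}\le e^{-3D}.\qquad\square$$

By the lemma, $e^{3D}\phi_v(y-c)$ restricted to $\mathcal R(c)$ satisfies Kraft's inequality. A rejected residual can therefore be encoded with $3D$ nats fewer than normal noise. In this sense an incompressible residual is always accepted.

### 2.2 A Path of Noisier Data

Let $y$ be as in (1). Take $h\in\mathcal T$ and an integer $B\le n$ with $Bh\le\sigma^2/8$. With independent standard normal vectors $w_j$, put

$$y_0=y,\qquad y_j=y_{j-1}+\sqrt h\,w_j\quad(0<j<B). \tag{4}$$

Let $c(y)\in\mathcal D(y)$ be a Borel selection, and let $G$ be a Borel set on which $c(y)$ is accepted and $\kappa\ge1/2$. Subscripts denote evaluation at $y_j$. Set

$$b_j=\langle p_j-x,y_j-x\rangle,\qquad \omega=40\lambda\sigma^2/\sqrt h .$$

The next lemma says that $p_i-x$ has nearly the same inner product with the error of every later estimate.

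**Lemma 2** *With probability at least $1-C/n$ we have $n\sigma^2/2\le\|y_j-x\|^2\le2n\sigma^2$ for all $j$, and*

$$|\langle p_i-x,g-x\rangle-b_i|\le\omega\,(\|g-x\|+\|p_i-x\|) \tag{5}$$

*for all $i<j$ with $y_i\in G$ and all $g\in\mathcal D(y_j)\cup\{y_j\}$. If also $y_j\in G$, then (5) holds for $g=p_j$.*

Proof: For $i<j$ put $t=(j-i)h$ and $w=(y_j-y_i)/\sqrt t$, which is standard normal and independent of $y_i$. We exclude the following events.

- One of the norm bounds fails. This has probability at most $2Be^{-n/32}$. When the bounds hold and $y_i\in G$, both $\tau(y_i,x)$ and $\tau(y_i,c_i)$ exceed $t$.
- The signal $x$ is rejected at some $y_i$. By Lemma 1 this has probability at most $Be^{-3D}$.
- For some pair $i<j$ with $y_i\in G$, one of the accepted vectors $x$, $c_i$ raises an alarm with this $w$. This has probability at most $B^2n^{-3}$.
- For some such pair, $|\langle w,u\rangle|>\lambda\|u\|$ with $u=c_i-x$ or $u=p_i-x$. This has probability at most $2B^2e^{-\lambda^2/2}$.

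The total is at most $C/n$.

Fix a pair, drop the subscript $i$, and use a prime for the subscript $j$. Write $\nu=\tau(y,x)$, $s_c=s(y,c)$, $s_x=s(y,x)$ and $\theta=\nu\lambda/\sqrt t$. Since $t<\nu$,

$$|\langle p-x,y'-y\rangle|\le\theta\|p-x\|. \tag{6}$$

The left side of (5) is $|\langle p-x,g-y\rangle|$, so (6) covers $g=y'$.

Let $g\in\mathcal D(y')$. We have $p-x=\nu(s_c-s_x)$ and $\langle s_c,c-y\rangle=\langle s_x,x-y\rangle=n$. Therefore

$$\langle p-x,g-y\rangle=\frac\nu{\sqrt t}\Big[\langle w+\sqrt t\,s_c,g-c\rangle-\langle w+\sqrt t\,s_x,g-x\rangle+\langle w,c-x\rangle\Big].$$

Its absolute value is at most $2\theta(\|g-x\|+\|c-x\|)$. If $\kappa\le4$, then $\|c-x\|\le2\|p-x\|$ by (2).

If $\kappa>4$, then $\|p-y\|<\|y-x\|/2$, and so $\|y'-x\|\le2\|y-x\|\le4\|p-x\|$. The absence of alarms in the direction $g-y'$ gives

$$|\langle p-x,g-y'\rangle|\le2\theta\|g-y'\|\le2\theta(\|g-x\|+4\|p-x\|).$$

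Adding (6) in this second case, we obtain in both cases

$$|\langle p-x,g-y\rangle|\le9\theta(\|g-x\|+\|p-x\|). \tag{7}$$

Finally, $p'=(1-1/\kappa')y'+c'/\kappa'$, where $\kappa'\ge1/2$ and $\|c'-x\|=\sqrt{\kappa'}\,\|p'-x\|$. Combining (6) with (7) for $g=c'$ gives (7) for $g=p'$, with 19 in place of 9. Since $19\theta\le\omega$, the lemma follows. $\square$

### 2.3 The Oracle Inequality

For $0<\epsilon,\delta\le1/2$ put

$$r=(1+\epsilon)\rho+3\delta,\qquad \Theta=\frac{D\ln(1/\delta)}{n\,\epsilon^4\delta}.$$

Call $y$ *exceptional* if some accepted $c\in\mathcal D(y)$ with $\kappa\ge1-\delta$ violates one of

$$\ell(c)\le\Psi(r),\qquad 1/\kappa\ge1-r,\qquad \beta\le r. \tag{8}$$

Some lower bound on $\kappa$ is needed, since an estimate that removes almost nothing cannot denoise.

**Theorem 1** *For every $x\in\mathbb R^n$ and every list, the set $\mathcal E$ of exceptional points satisfies*

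$$P_{\sigma^2}(\mathcal E)\le C(\sqrt n\,\Theta)^{1/2}. \tag{9}$$

*If $2\sigma^2\le n^2$, then also*

$$\frac1{\sigma^2}\int_{\sigma^2}^{2\sigma^2}P_v(\mathcal E)\,dv\le C\,\Theta. \tag{10}$$

Proof: Put $\eta=\epsilon/3$. Let $G$ be the set of $y$ at which some accepted $c\in\mathcal D(y)$ with $\kappa\ge1-\delta$ satisfies

$$\beta>(1+\eta)\min\{\rho,\ell(p)\}+\delta, \tag{11}$$

and let $c(y)$ be the first such member of the list.

We first check that $\mathcal E\subset G$. If (11) fails, then

$$\beta\le r-\delta,\qquad(1+\eta)\beta+\delta\le r,\qquad\ell(p)\ge(1-\eta)\beta-\delta.$$

By (2), $1/\kappa=1-2\beta+\ell(p)\ge1-r$. For $r<1$ we thus have $1-\delta\le\kappa\le1/(1-r)$, while $\ell(c)\le1+\kappa(2r-2\delta-1)$. This affine function of $\kappa$ is at most $2r$ at the left endpoint and at most $r/(1-r)$ at the right one. Hence (8) holds.

We next count the visits of the path (4) to $G$, on the event of Lemma 2. Put

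$$L=\frac{\ln(1/\delta)}{\epsilon^2},\qquad A=\frac D{n\epsilon^2\delta},$$

so that $\Theta=LA$. Suppose that $h\ge C_1\sigma^2A$, with $C_1$ a large constant.

At a visit $i$, (11) provides $g_i\in\mathcal D(y_i)\cup\{y_i,p_i\}$ with

$$b_i>(1+\eta)\|g_i-x\|^2+\delta\|y_i-x\|^2.$$

By (2), $\|p_i-x\|^2\le2b_i+2\delta\|y_i-x\|^2\le4b_i$. Together with the Cauchy–Schwarz inequality, these give $\delta n\sigma^2/2\le b_i\le8n\sigma^2$. The visits can therefore be divided into at most $C\ln(1/\delta)/\epsilon$ classes, each of the form $a\le b_i<(1+\eta/8)a$ with $a\ge\delta n\sigma^2/2$.

Consider a class with $m+1\ge2$ members. Let $j$ be its last member, and let $\bar p$ be the mean of $p_i$ over the other $m$. Within the class $\|p_i-x\|^2\le5a$, and the errors in (5) are at most $5\omega\sqrt a$. Hence

$$\begin{aligned}
\|\bar p-x\|^2&\le5a/m+(1+\eta/8)a+5\omega\sqrt a,\\
\langle\bar p-x,g_j-x\rangle&\ge a-5\omega\sqrt a,\\
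\|g_j-x\|^2&\le\frac{1+\eta/8}{1+\eta}\,a\le(1-7\eta/16)a.
\end{aligned}$$

It follows that

$$0\le\|\bar p-g_j\|^2\le5a/m+15\omega\sqrt a-5\eta a/16 .$$

For $C_1$ large enough, $15\omega\le\eta\sqrt a/16$, and then $m\le20/\eta$. The path thus makes at most $CL$ visits. The complement of the event of Lemma 2 contributes at most $CB/n\le C$ to the expected number of visits, so

$$\sum_{j=0}^{B-1}P_{\sigma^2+jh}(G)\le CL. \tag{12}$$

In proving (9) and (10) we may assume that $\sqrt n\,\Theta$ and $\Theta$, respectively, are below a small constant. Let $h$ be the least multiple of $n^{-3}$ that is at least $2C_1\sigma^2A$. Since $\sigma^2A\ge n^{-3}$, we have $h\le C\sigma^2A$. Since $h\ge\sigma^2/n$, the condition $Bh\le\sigma^2/8$ implies $B\le n$.

By Pinsker's inequality, the total variation distance between $P_{\sigma^2}$ and $P_{\sigma^2+t}$ is at most $\sqrt n\,t/\sigma^2$. So (12) gives

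$$P_{\sigma^2}(G)\le CL/B+C\sqrt n\,BA.$$

The choice $B=\lceil(L/(\sqrt nA))^{1/2}\rceil$ satisfies $Bh\le\sigma^2/8$ and yields (9).

For (10) take $B=\lfloor\sigma^2/(8h)\rfloor$. Then (12) holds with any starting variance in $[\sigma^2,2\sigma^2]$. Integrating the starting variance over an interval of length $h$ shows that the integral of $P_v(G)$ over any subinterval of length $Bh$ is at most $CLh$. Sixteen such subintervals cover $[\sigma^2,2\sigma^2]$. $\square$

The hypothesis of acceptance can be checked from the data. With $n^4$ trials for each $t$, a rejected residual raises an alarm with probability at least $1-e^{-n}$. By the proof of Lemma 1, a normal residual does so with probability $o(1)$. To compete with a given denoiser, the residual thus need only look normal to one test that makes polynomially many calls to that denoiser and to the estimate itself.

### 2.4 Averaging

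The path (4) can be generated from the data. Given an estimate $c(y)\in\mathcal D(y)$, define

$$\tilde x=y+\frac{\sigma^2}B\sum_{j=0}^{B-1}s(y_j,c_j)\,1\{\tau(y_j,c_j)\ge\sigma^2/4\}. \tag{13}$$

When the residual variances are near $\sigma^2$, this is essentially the mean of the $c_j$. Let $G$ now be the set where $c(y)$ is accepted and $\kappa\ge1/2$. Put $\beta=0$ outside $G$, so that $|\beta|\le3$. In the next theorem $x$, $\sigma$, the list and the estimate may all depend on $n$.

**Theorem 2** *Let $D=o(\sqrt n)$. Suppose that, with probability tending to one, $c(y)$ is accepted and $\kappa\ge1-o(1)$. Choose $h\in\mathcal T$ and $B\to\infty$ with $nh/(\sigma^2D)\to\infty$ and $\sqrt n\,Bh/\sigma^2\to0$. Then*

$$\frac{E\|\tilde x-x\|^2}{n\sigma^2}=E\beta+o(1)\le E\rho+o(1). \tag{14}$$

*If moreover $\kappa\to1$ in probability, then $E\min\{\ell(c),3\}=2E\beta+o(1)$, and replacing $\sigma^2$ in (13) by $\tau(y,c(y))$ changes $\tilde x$ by $o(\sigma\sqrt n)$ in probability.*

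Proof: The law of $y_j$ is within $o(1)$ of that of $y$ in total variation, uniformly in $j$. Hence $P(y_j\in G)\to1$ and $E\beta_j=E\beta+o(1)$.

Write $\tilde x$ as the mean of the vectors

$$\tilde p_j=y+\sigma^2s(y_j,c_j)\,1\{\tau(y_j,c_j)\ge\sigma^2/4\}.$$

In probability and uniformly in $j$, we have $\|y_j-y\|=o(\sigma\sqrt n)$ and $\tau(y_j,x)/\sigma^2\to1$. Therefore $\|\tilde p_j-p_j\|=o(\sigma\sqrt n)$. Since $\omega=o(\sigma\sqrt n)$, Lemma 2 gives

$$\langle\tilde p_i-x,\tilde p_j-x\rangle/(n\sigma^2)=\beta_i+o(1)$$

in probability, uniformly in $i<j$. The bound $\|\tilde p_j-x\|\le\|y-x\|+2\sigma\sqrt n$ permits us to take expectations. The diagonal terms contribute $O(1/B)$, which proves the equality in (14).

Theorem 1, with $\epsilon=\delta\to0$ slowly, gives $\beta\le\rho+o(1)$ in probability, and hence the inequality.

If $\kappa\to1$, then (2) gives $\ell(c)=2\beta+o(1)\le2+o(1)$ in probability. Also $\tau(y,c(y))/\sigma^2\to1$. On the event that this ratio lies in $[1/2,2]$, the replacement changes each $\tilde p_j$ by at most $C\sigma\sqrt n$. The change is $o(\sigma\sqrt n)$ in probability, uniformly in $j$, so the same holds for the mean. $\square$

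For fixed $\sigma$ the choice of $h$ and $B$ requires no knowledge of it. For example, $h\approx n^{-3/4}$ and $B\approx n^{1/8}$ will do when $D$ is polylogarithmic.

## 3 Sufficient Statistics

Let $L(c)$ be a code length on a countable set of vectors, with $\sum_ce^{-L(c)}\le1$. Call $c$ a *candidate* for $y$ if $n^{-3}\le\tau(y,c)\le n^3$. Its two-part code length, with the variance set to its maximum likelihood value, is

$$\Lambda(c;y)=L(c)+\frac n2\ln(2\pi e\,\tau(y,c)). \tag{15}$$

Let $[y]$ be $y$ rounded down to the grid of mesh $q=n^{-5}$. A *cell* is a set on which $[y]$ is constant. Let $v(y,c)$ be $\tau(y,c)$ rounded up to the set $\mathcal V=\{kn^{-4}:1\le k\le n^7\}$. For a candidate the relative rounding error is at most $1/n$, and a direct computation gives

$$\phi_{v(y,c)}(y'-c)\ge e^{-1}(2\pi e\,\tau(y,c))^{-n/2}\quad\text{for all } y'\text{ in the cell of }y. \tag{16}$$

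### 3.1 Arbitrary Two-Part Codes

For a random signal, any two-part code that comes close to the ideal code length has an accepted residual.

**Theorem 3** *Let $x$ have any distribution, independent of $z$, and let $f$ be the density of $y$. Let $c(y)$ take values in the code, and let $g(y)$ be any estimate, for instance the posterior mean. Use the list $\{c(y),g(y)\}$ and $D=\Delta$, where $5\ln n\le\Delta\le n/100$. The probability that $c(y)$ is a candidate with*

$$\Lambda(c(y);y)\le-\ln f(y)+\Delta,\qquad\kappa\ge1-\delta,$$

*and yet violates (8), is at most $C(\sqrt n\,\Theta)^{1/2}$.*

Proof: Where $c(y)$ is a rejected candidate with this code length, (16) gives

$$f(y)\le e^{\Delta+1}\sum_c\sum_{v\in\mathcal V}e^{-L(c)}\phi_v(y-c)1_{\mathcal R(c)}(y).$$

By Lemma 1 the right side integrates to at most $n^7e^{1-2\Delta}\le1/n$. Where $c(y)$ is accepted, apply (9) for each $x$ and average. $\square$

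### 3.2 Kolmogorov's Statistic

Now let $L(c)=K(c)$ be the prefix complexity of $c\in\mathbb Q^n$ given $n$, in nats. From here on constants may depend on the universal machine. Fix an integer $\Delta$ with $C_0\ln n\le\Delta\le n/200$, where $C_0$ is a sufficiently large constant.

A candidate is *sufficient* if its length (15) is within $\Delta$ of the least length of a candidate. The *minimal sufficient statistic* $\hat x$ is a sufficient candidate of least complexity, with ties broken in a fixed order. It depends on the data and on $\Delta$ only.

We use two standard facts [5].

- *Coding theorem.* If $Q$ is a lower semicomputable function on a discrete set, with sum at most one, then $K(a)\le-\ln Q(a)+K(Q)+O(1)$. The same holds conditionally.
- *Symmetry of information.* $K(a,b)=K(a)+K(b\mid a)+O(\ln(2+K(a)))$.

Put $H(y)=K([y])+n\ln q$, the complexity of the data on the scale of densities.

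**Lemma 3** *Let $x\in[-n,n]^n$. Each of the following holds with probability $1-O(1/n)$, uniformly in $x$ and $\sigma$.*

*(a) Every candidate has $\Lambda\ge H(y)-O(\ln n)$. Some candidate $c_0$ with $\kappa=1+O(1/n)$ has $\Lambda\le H(y)+O(\ln n)$.*

*(b) Every sufficient $c$ has $K(c\mid[y])\le2\Delta$, and $\hat x$ has $\kappa\ge1-O(n^{-1}\ln n)$.*

*(c) Let $\mathcal R(c,v)$, for $c\in\mathbb Q^n$ and $v\in\mathcal V$, be a given family of effectively open sets, enumerated by a program of length at most $5\ln n$. Suppose that each has $N(c,vI)$-measure at most $e^{-3\Delta}$. Then no sufficient $c$ has $y\in\mathcal R(c,v(y,c))$.*

Proof: We may assume $\sigma^2/2\le\tau(y,x)\le2\sigma^2$. Then $\phi_{\sigma^2}(\cdot-x)$ varies by a factor of at most two on the cell of $y$. Both $X=[x]$ and $Y=[y]$ belong to the set $\mathcal G$ of grid points in $[-n^3,n^3]^n$, and $\ln|\mathcal G|=O(n\ln n)$.

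By (16) and the coding theorem, every candidate has

$$K(c,Y)\le\Lambda(c;y)-n\ln q+O(\ln n).$$

Symmetry of information then gives

$$0\le K(c\mid Y)\le\Lambda(c;y)-H(y)+O(\ln n), \tag{17}$$

which contains the first claim of (a).

Call $c,Y'\in\mathcal G$ neighbors if $\lfloor n^2\|Y'-c\|\rfloor$ equals the integer $\lfloor n^2\|Y-X\|\rfloor$. Put $k=K(X)$, and let $N$ be the number of neighbors of $Y$ with complexity at most $k$. They include $X$ and can be enumerated from $Y$ and $O(\ln n)$ further nats. Hence $K(X\mid Y)\le\ln N+O(\ln n)$.

Let $m$ be the largest power of two not exceeding $N$, and put $\alpha=\min\{1,m^{-1}\ln(4|\mathcal G|)\}$. Consider the following game. One player presents up to $e^k$ distinct points of $\mathcal G$, and the other decides after each whether to mark it. The second player wins if at most $2\alpha e^k$ points are marked and, after every round, each point with at least $m$ presented neighbors has a marked one.

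Against any fixed strategy of the first player, independent marking with probability $\alpha$ loses with probability at most $1/2+|\mathcal G|(1-\alpha)^m\le3/4$. The game is finite, so the second player has a winning strategy, which can be found by exhaustive search. Play it against the enumeration of the points of complexity at most $k$. Some neighbor $c_0$ of $Y$ is marked, and it is specified by its rank among the marked points and $O(\ln n)$ further nats. Therefore

$$\begin{aligned}K(c_0)&\le k-\ln N+O(\ln n)\\&\le K(X)-K(X\mid Y)+O(\ln n)=K(Y)-K(Y\mid X)+O(\ln n).\end{aligned}$$

Let $P(Y)$ be the probability of the cell of $Y$. By Kraft's inequality, except with probability $1/n$,

$$K(Y\mid X)\ge-\ln P(Y)-\ln n\ge\frac n2\ln(2\pi e\,\tau(y,x))-n\ln q-O(\ln n).$$

Finally, $\|y-c_0\|=\|y-x\|+O(n^{-2})$, so $c_0$ is a candidate with $\kappa=1+O(1/n)$. This proves (a).

The first claim of (b) follows from (a) and (17). Also $c_0$ is sufficient, so $K(\hat x)\le K(c_0)$, whereas $\Lambda(\hat x;y)\ge\Lambda(c_0;y)-O(\ln n)$. Subtraction gives the bound on $\kappa$.

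For (c), the function

$$F(y)=e^{3\Delta}n^{-7}\sum_c\sum_{v\in\mathcal V}e^{-K(c)}\phi_v(y-c)1_{\mathcal R(c,v)}(y)$$

has integral at most one, and its integrals over cells are lower semicomputable. By the coding theorem, its mean over the cell of $y$ is at most $e^{-H(y)+O(\ln n)}$.

If (a) holds at $y$ and (c) fails, then $F(y)\ge e^{2\Delta-H(y)-O(\ln n)}$ by (16). This exceeds $n$ times the mean. By Markov's inequality such points fill at most a fraction $1/n$ of each cell, so they have probability $O(1/n)$. $\square$

Part (a) shows that sufficiency here has Kolmogorov's meaning: the two-part code is as short as the shortest program for the data, up to $\Delta+O(\ln n)$.

Take the list $\mathcal D(y)=\{g\in\mathbb Q^n:K(g\mid[y])\le2\Delta\}$ and $D=2\Delta$. Then $\rho$ is the least error of any program of length $2\Delta$ applied to $[y]$, capped at one. The program may be selected after seeing $x$, $\sigma$ and $y$.

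**Theorem 4** *Let $x\in[-n,n]^n$, $\sigma\in[1/n,n]$, $C_0\ln n\le\Delta\le n/200$ and $0<\epsilon,\delta\le1/2$. Except with probability $C(\sqrt n\,\Theta)^{1/2}$, the minimal sufficient statistic has $\kappa\ge1-\delta$ and satisfies (8). In particular,*

$$\ell(\hat x)\le\Psi\big((1+\epsilon)\rho+3\delta\big).$$

*If $2\sigma^2\le n^2$, the probability of failure, averaged over noise variances in $[\sigma^2,2\sigma^2]$, is at most $C\Theta$. If $\Delta=o(\sqrt n)$, then (14) holds for the average (13) formed from $\hat x$, with $h$ and $B$ as in Theorem 2.*

Proof: The list has at most $e^D$ members by Kraft's inequality, and it can be enumerated from $[y]$. Apart from cell boundaries, which are null in $w$, the alarm (3) is an effectively open condition on $(y,w)$ for $y\neq c$. Its probability is thus lower semicomputable in $y$. So the sets $\mathcal R(c)$ are effectively open, given $n$ and $\Delta$.

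By Lemmas 1 and 3, with probability $1-O(1/n)$ the vector $\hat x$ belongs to $\mathcal D(y)$, is accepted, and has $\kappa\ge1-O(n^{-1}\ln n)$. The last bound gives $\kappa\ge1-\delta$, unless $\Theta$ exceeds a constant, in which case the probability bounds are trivial. Now apply Theorem 1.

For Theorem 2, replace $\hat x$ by a member of the list wherever it lies outside the list. This affects each term of (13) with probability $o(1)$. The terms are bounded, so (14) is unchanged. $\square$

For $\Delta=o(\sqrt n)$ we may let $\epsilon=\delta\to0$ slowly, and obtain $\ell(\hat x)\le\Psi(\rho+o(1))$ at every noise level in the range.

For $\Delta=\lceil\ln^2n\rceil$, take $\delta=n^{-1}\ln^4n$ and $\epsilon=(\ln n)^{-1/5}$, so that $\Theta\to0$. Then for all but a vanishing fraction of the variances in $[\sigma^2,2\sigma^2]$, with probability tending to one,

$$\rho\le\tfrac12\quad\Longrightarrow\quad\|\hat x-x\|^2\le(2+o(1))\min_{g\in\mathcal D(y)}\|g-x\|^2+O(\sigma^2\ln^4n).$$

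This form remains informative for smooth or sparse signals, where $\rho$ is very small.

## 4 Examples

The first example is an arbitrary stationary ergodic signal $X=(X_i)$ with $EX_0^2<\infty$. It is observed as $Y=X+\sigma Z$, where $\sigma>0$ is fixed and $Z$ is independent standard white normal noise. The data are $y=(Y_1,\ldots,Y_n)$.

Let $\rho_*=\sigma^{-2}E(X_0-E[X_0\mid Y])^2$ be the normalized Bayes risk. Let $\tau_*$ be the supremum of the $\tau$ for which $Y$ has the law of $X'+\sqrt\tau Z$, for some process $X'$ independent of $Z$.

**Theorem 5** *If $C_0\ln n\le\Delta=o(\sqrt n)$, then in probability*

$$\rho\to\rho_*,\qquad\tau(y,\hat x)\to\tau_*,\qquad\ell(\hat x)\to1+\frac{\tau_*}{\sigma^2}(2\rho_*-1).$$

Proof: Suppose that $Y$ has the law of $X'+\sqrt\tau Z$ with $\tau>0$. By Chebyshev's inequality, the first $n$ values of $X'$ lie in $[-n,n]$ with probability $1-O(1/n)$. Lemma 3(b), applied to this decomposition, gives $\tau(y,\hat x)\ge\tau-o(1)$.

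Now fix a rational $\tau>\tau_*$. For some $k$ the law of $(Y_1,\ldots,Y_k)$ is not of the form $\mu*N(0,\tau I_k)$. Otherwise the measures $\mu$, being unique, would be consistent and would define a process $X'$.

The laws of this form make up a convex and weakly closed set. Hence there are a bounded continuous $F\ge0$ and a rational $a$ with

$$\sup_{u\in\mathbb R^k}EF\big(u+\sqrt\tau(Z_1,\ldots,Z_k)\big)<a<EF(Y_1,\ldots,Y_k).$$

After truncating $F$ to a compact support and approximating it uniformly, we may take it computable.

For $v\ge\tau$ let $\mathcal R(c,v)$ be the set of $y$ for which the mean of $F$ over the windows of length $k$ exceeds $a$. For $v<\tau$ let it be empty. By the bounded differences inequality its $N(c,vI)$-measure is exponentially small in $n$, uniformly in $c$ and $v$. By the ergodic theorem, the mean of $F$ over the data exceeds $a$ with probability tending to one. Lemma 3(c) gives $\tau(y,\hat x)<\tau$. This proves the second limit.

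The conditional mean $E[X_0\mid Y]$ can be approximated in $L^2$ by bounded, Lipschitz, computable functions of finitely many $Y_i$. The ergodic theorem therefore gives $\rho\le\rho_*+o(1)$ in probability, and Theorem 4 gives $\beta\le\rho+o(1)$.

On the other hand, (14) holds for every sequence of signals in $[-n,n]^n$, hence uniformly, and we may average it over $X$. No estimate has normalized risk below $\rho_*$, so $E\beta\ge\rho_*-o(1)$. Since $\beta$ is bounded, both $\beta$ and $\rho$ tend to $\rho_*$. The last limit follows from (2). $\square$

If $X$ has no white normal component, for instance if $X_0$ is bounded or discrete, then $\tau_*=\sigma^2$. The noise variance is recovered and the error tends to $2\rho_*$. For these signals this gives the conclusion of [2], without its regularity conditions and without knowledge of $\sigma$. By Theorem 2, averaging then attains the Bayes risk.

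Independent uniform variables give every value $\rho_*\in(0,1)$ in this way. Independent normal variables give $\tau_*=\sigma^2/(1-\rho_*)$ and the error $\rho_*/(1-\rho_*)$. Thus $\Psi$ cannot be lowered at any point of $(0,1)$.

The second example shows that the order $\sqrt n$ cannot be raised at a fixed noise level. Let $\sigma=1$, $\Delta/\sqrt n\to\infty$ and $\Delta=o(n)$. Draw $M=\lceil2^{n/2}e^{-\Delta/2}\rceil$ codewords from $N(0,I)$. Choose $x$ uniformly among them, and let $f$ be the density of $y$ given the codebook.

In probability, $\ln(\phi_1(y-x)/\phi_2(y))=\frac n2\ln2+O(\sqrt n)$. With probability tending to one, the term of $x$ in $f(y)$ therefore lies between $e^{\Delta/4}\phi_2(y)$ and $e^{3\Delta/4}\phi_2(y)$. By Markov's inequality the other terms sum to at most $n\phi_2(y)$, except with probability $1/n$. So, with probability tending to one, the nearest codeword is $x$,

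$$f(y)<2e^{3\Delta/4}\phi_2(y),\qquad\text{and}\qquad\|y\|^2/n=2+o(1).$$

These properties hold for some fixed rational codebook, and exhaustive search finds one of complexity $O(\ln n)$. For this codebook $\rho=0$ with probability tending to one.

The function $n^{-7}\sum_{c,v}e^{-K(c)}\phi_v(y-c)$ has integral at most one. It is thus at most $nf(y)$, except with probability $1/n$. By (16) every candidate then has

$$\Lambda(c;y)\ge-\ln\phi_2(y)-3\Delta/4-O(\ln n),$$

whereas $\Lambda(0;y)\le-\ln\phi_2(y)+O(1)$. The zero vector is sufficient, so $K(\hat x)=O(1)$, and the last display gives $\tau(y,\hat x)\ge2-o(1)$. By the triangle inequality, $\ell(\hat x)\ge(\sqrt2-1)^2-o(1)$.

Hence, for some codeword, the minimal sufficient statistic has an error bounded away from zero, while a program of length $O(\ln n)$ recovers the signal exactly.
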